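\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3.25cm,vmargin=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}

\title{Covariance Screening for the Log-Shift Penalty without a
Spectral Bound: Matching Bounds for Small Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-shift estimator of $K$ Gaussian graphical models can be computed by
thresholding the sample covariances and fitting each resulting block separately.
Zhu and Barber proved that this is exact on a spectral ball of radius $b$ when the
shift $\beta$ is at least of order $\lambda Kb^2$, where $\lambda$ is the penalty
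level per observation. We ask what survives on the whole positive definite cone,
where the objective is nonconvex. Consider equal sample sizes, the $\ell_1$ form of
the penalty, and blocks of bounded size whose covariances have eigenvalues at least
$1/b$, with $\lambda b\le 1/5$. We prove that the largest threshold that is safe for
all such data, in every dimension, has order $\lambda\min\{1,\beta/(Kb)\}$. The usual
threshold $\lambda$ therefore needs a shift of order $Kb$, however small $\lambda$ is,
and this order suffices. The same arguments single out the log-shift function itself.
For one graph, among sublinear entrywise penalties under which correlations bounded by
$\tau\le1/5$ always make the empty graph optimal, it is the smallest up to a constant
factor in the shift.
\end{abstract}

\section{Introduction and background}
Suppose that $p$ variables are observed $n$ times in each of $K$ settings, with sample
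covariance matrices $S^{(1)},\dots,S^{(K)}\succeq0$. To estimate the precision matrices
$\bO=(\Omega^{(1)},\dots,\Omega^{(K)})$, Zhu and Barber \cite{zb} minimize
\begin{equation}\label{eq:F}
F(\bO)=\sum_k\Big[\inner{S^{(k)}}{\Omega^{(k)}}-\log\det\Omega^{(k)}\Big]
+\lambda\sum_{i\ne j}g_\beta\big(f(\bO_{ij})\big),
\qquad g_\beta(t)=\beta\log(1+t/\beta).
\end{equation}
Here $\bO_{ij}\in\R^K$ collects the entries in position $(i,j)$, and
$f=\nu\norm{\cdot}_1+(1-\nu)\norm{\cdot}_2$ for some $\nu\in[0,1]$. We have divided their
objective by $n/2$, so that $\lambda=\gamma/n$ in their notation. A smaller shift $\beta$
means less shrinkage on strong edges, and the limit $\beta\to\infty$ is the group
graphical Lasso \cite{danaher}.

\paragraph{Screening}
The graphical Lasso scales to large problems because it splits into blocks. If all
covariances between blocks are at most $\lambda$ in magnitude, then the solution is block
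diagonal \cite{witten,mazumder}. Theorem 2 of \cite{zb} extends this rule to \eqref{eq:F},
provided that the minimization is restricted to the ball
$\norm{\Omega^{(k)}}_{\mathsf{op}}\le b$ and that
\begin{equation}\label{eq:convex}
\beta\ge\lambda L^2b^2,
\end{equation}
where $L$ is the Lipschitz constant of $f$ (so $L^2=K$ when $\nu=1$).\footnote{The
condition is printed in \cite{zb} with an extra factor $1/2$, which has to be omitted. For
$K=1$ and $p=2$, the one-sided second derivative of $F$ in $\Omega_{12}$ at $tI$ is
$2/t^2-2\lambda/\beta$. None of our proofs uses \eqref{eq:convex}.}
Under this condition $F$ is convex on the ball.

\paragraph{Removing the bound}
Condition \eqref{eq:convex} is attractive because it lets $\beta$ tend to zero with
$\lambda$. The ball, however, is not part of the hierarchical model behind \eqref{eq:F},
and Zhu and Barber suggest that it may be dropped in practice. On the whole cone $F$ is
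nonconvex for every finite $\beta$. One might still hope that if each block is small and
well conditioned, a condition like \eqref{eq:convex} keeps the screened solution globally
optimal.

\paragraph{Contributions}
We show that this hope fails, and we find the condition that replaces \eqref{eq:convex}.
For this summary take $\nu=1$ and $\lambda b\le1/5$, and consider blocks of bounded size
whose covariances have eigenvalues at least $1/b$. Without any constraint on $\bO$, the
largest threshold that is safe for all such data has order
\[
\lambda\min\Big\{1,\frac{\beta}{Kb}\Big\}.
\]
Thus the small factor $\lambda b$ in \eqref{eq:convex} must be replaced by a constant.
Once it is, screening is exact for any number of blocks, even if the full covariance
matrices are singular.

For one graph and singleton blocks, our bounds extend to other entrywise penalties. If
correlations bounded by $\tau\le1/5$ are to make the empty graph optimal in every
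dimension, then the penalty $\tau g_{225}$ suffices, and every sublinear penalty that
suffices is at least $\tau g_{1/9}$ at every point. The log-shift form, which \cite{zb}
derives from a prior, thus also arises from an extremal problem.

\subsection{Outline}
Section~\ref{sec:method} sets up the problem and reviews related work.
Section~\ref{sec:results} states the theorems, and Section~\ref{sec:examples} constructs
the data behind the lower bounds. Section~\ref{sec:discuss} lists what remains open. Proofs
are in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Safe screening levels}
From now on $F$ is minimized over all tuples of positive definite matrices. The $S^{(k)}$
are arbitrary positive semidefinite matrices, and $n$ enters only through $\lambda$. Put
\[
\delta=\nu+(1-\nu)/\sqrt K\in(0,1],\qquad\text{so that}\qquad
f(x)\ge\delta\norm{x}_1\quad\text{and}\quad f(\mathbf 1)=\delta K .
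\]
Note that $\delta=1$ if $\nu=1$ or $K=1$.

Given a partition of $[p]$ into blocks, write $i\sim j$ if $i$ and $j$ share a block. The
partition \emph{passes the screen at level $\eta>0$} if
\begin{equation}\label{eq:screen}
\Big|\sum_k S^{(k)}_{ij}x_k\Big|\le\eta\lambda f(x)
\qquad\text{for all }x\in\R^K\text{ and all }i\not\sim j .
\end{equation}
Level $1$ is the rule of \cite{zb,danaher}. When $\nu=1$, condition \eqref{eq:screen} says
that $|S^{(k)}_{ij}|\le\eta\lambda$ for all $k$. We consider partitions that satisfy
\begin{equation}\label{eq:blocks}
|A|\le m\quad\text{and}\quad S^{(k)}_{AA}\succeq b^{-1}I
\qquad\text{for every block $A$ and every $k$}.
\end{equation}
Here $b$ is a property of the data, which can be checked before any fitting. For singleton
blocks and standardized variables, $m=b=1$.

Call a level $\eta$ \emph{safe} if, in every dimension, \eqref{eq:screen} and
\eqref{eq:blocks} imply that $F$ has a block diagonal global minimizer. Let $\eta^*$ be the
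supremum of the safe levels, for given $\lambda,\beta,\nu,K,m,b$.

\subsection{General penalties for one graph}
For any function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, let
\[
F_\rho(\Omega)=\inner{S}{\Omega}-\log\det\Omega+\sum_{i\ne j}\rho(|\Omega_{ij}|).
\]
If $S$ is a correlation matrix, the best diagonal choice of $\Omega$ is $I$. Call $\rho$
\emph{$\tau$-safe} if $I$ minimizes $F_\rho$ for every positive definite correlation matrix
$S$, of any dimension, with $\max_{i\ne j}|S_{ij}|\le\tau$. Call $\rho$ \emph{sublinear} if
$\rho(t)/t\to0$ as $t\to\infty$. This holds for any penalty whose slope, and hence whose
shrinkage, vanishes on very strong signals.

Our examples use one matrix $S$ for all $K$ data sets. In that case
\begin{equation}\label{eq:copies}
F(\Omega,\dots,\Omega)=K\,F_\rho(\Omega)\qquad\text{with}\qquad
\rho=\delta\lambda\,g_{\beta/(\delta K)} .
\end{equation}

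\subsection{Other related work}
The screening rules of \cite{witten,mazumder,danaher} and the general theory of Vu
\cite{vu} concern convex objectives. The partition rule of Zhu, Shen and Pan \cite{zsp}
applies to the convex relaxations of a nonconvex method. Loh and Wainwright
\cite{lw15,lw17} control the stationary points of nonconvex penalized Gaussian likelihoods
under an $\ell_1$ or spectral side constraint. Without a constraint even existence is in
question. Carter \cite{carter} guarantees a minimizer when the coefficient of a
logarithmic off-diagonal penalty exceeds the nullity of $S$, which can grow with $p$. Our
notion of a $\tau$-safe penalty is a worst-case analogue of the null consistency of Zhang
and Zhang \cite{zz} in regression.

Our positive result uses the duality between the graphical Lasso and determinant
maximization \cite{banerjee}. The nearest determinant inequality that we know is due to
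Csikv\'ari and Szegedy \cite{cs}: for $a\in[0,1)$, a graph with $e$ edges carries a
correlation matrix that equals $a$ on the edges and has determinant at least $(1-a^2)^e$.
Lemma~\ref{lem:completion} below also charges a cost to each edge. Its main feature is that
this cost carries an extra factor equal to the bound on the covariances, and this factor
is what removes $\lambda$ from the condition on $\beta$.

Our first example borrows DeVore's use of polynomial graphs as nearly orthogonal vectors
\cite{devore}. It also uses the row and column restrictions of a bivariate polynomial,
which are familiar from low-degree testing \cite{ps}.

\section{Separation and shrinkage}\label{sec:results}

\subsection{Separation without convexity}
We begin with the levels that are safe.

\begin{theorem}\label{thm:upper}
Let $\lambda b\le1$. Suppose that a partition satisfies \eqref{eq:blocks} and passes the
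screen at a level
\[
\eta\le\min\Big\{1,\frac{\delta\beta}{225\,m^5Kb}\Big\}.
\]
Then $F$ attains its minimum, and every global minimizer is block diagonal. The global
minimizers are therefore exactly the concatenations of global minimizers of the block
problems.
\end{theorem}

The proof takes any $\bO$ that is not block diagonal, discards the entries between blocks,
and performs one majorization-minimization step within each block. We show that this
strictly lowers $F$.

\subsection{A matching lower bound}
The restriction on the level is already needed for singleton blocks.

\begin{theorem}\label{thm:lower}
Let $\lambda b\le1/5$ and $9\beta/(\delta Kb)\le\eta\le1$. There are data of dimension
$p=O\big((\eta\delta\lambda b)^{-9}\big)$, with all variances equal to $1/b$, for which the
partition into singletons passes the screen at level $\eta$ and $\inf F=-\infty$. There are
also positive definite data, with the same dimension and variances and passing the same
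screen, for which $F$ attains its minimum but no minimizer is diagonal.
\end{theorem}

\begin{corollary}\label{cor}
If $\lambda b\le1/5$, then
\[
\min\Big\{1,\frac{\delta\beta}{225\,m^5Kb}\Big\}\le\eta^*\le
\min\Big\{1,\frac{9\beta}{\delta Kb}\Big\}.
\]
\end{corollary}

For fixed $m$ and fixed $\nu>0$, the two sides agree up to a constant that does not depend
on $\lambda,\beta,K$ or $b$. For example, take $\nu=1$ and the smallest shift allowed by
\eqref{eq:convex}. The threshold $\lambda$ is then safe on the spectral ball, whereas the
largest safe threshold on the whole cone has order $\lambda^2b$.

\subsection{The least shrinkage that permits screening}
One could try to avoid Theorem~\ref{thm:lower} by changing the shape of the penalty. Among
sublinear penalties, this can improve only the constant in the shift.

\begin{theorem}\label{thm:least}
Let $0<\tau\le1/5$.
\begin{enumerate}
\item[(a)] If $\rho(x)\ge\tau g_{225}(x)$ for all $x\ge0$, then $\rho$ is $\tau$-safe.
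\item[(b)] If $\rho$ is $\tau$-safe and sublinear, then $\rho(x)\ge\tau g_{1/9}(x)$ for all
$x\ge0$.
\end{enumerate}
\end{theorem}

No concavity, monotonicity or continuity is assumed. Part (b) constrains the penalty at
both ends. Near zero it can fall below $\tau x$ by only $O(\tau x^2)$, and at infinity it
must grow at least like $(\tau/9)\log x$.

\subsection{Well-conditioned data}
The data in Theorem~\ref{thm:lower} are singular or nearly so. It is natural to ask whether
\eqref{eq:convex} is enough when the inverse of the full covariance matrix lies in the
spectral ball. It is not.

\begin{theorem}\label{thm:star}
Let $\delta\lambda\le1/6$ and $\beta<\delta K/4$. There is a correlation matrix $S$ with
$\norm{S^{-1}}_{\mathsf{op}}\le2$ such that, when every $S^{(k)}$ equals $S$, the partition
into singletons passes the screen at level $1$ but no global minimizer of $F$ is diagonal.
\end{theorem}

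For $K=1$ and $4\lambda\le\beta<1/4$, the result of \cite{zb} applies to this example with
$b=2$. The constrained minimizer is $I$, which is interior to the ball. So an inactive
spectral constraint does not certify that the constraint can be removed.

\section{Examples}\label{sec:examples}

\subsection{Curves and surfaces}\label{sec:surfaces}
An exact linear relation among the variables lets the likelihood gain $\log t$ along a ray,
while each entry of $\Omega$ that grows with $t$ costs $\lambda\beta\log t$. If correlations
are bounded by $\tau$, a relation involves more than $1/\tau$ variables \cite{de}. A single
relation therefore needs at least $\tau^{-2}$ entries. We reduce this to $O(1/\tau)$
entries per relation by making many relations share the same pairs of variables.

\paragraph{Construction}
Fix $0<\tau\le1/5$, and put
\[
q=\lceil2/\tau\rceil\ge10,\qquad s=2q\tau\in[4,4.4),\qquad \varepsilon=s\tau<1 .
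\]
Take a prime $Q\ge q$ and a set $T\subseteq\mathbb F_Q$ of size $q$. A \emph{curve} is a
subset of $T\times T\times\mathbb F_Q$ of one of the two types
\[
\{(t,y,h(y)):y\in T\}\qquad\text{or}\qquad\{(y,t,h(y)):y\in T\},
\]
where $t\in T$ and $h$ is a polynomial of degree at most $2$. A \emph{surface} is the graph
over $T\times T$ of a polynomial $P$ of degree at most $2$ in each variable. There are
$R=2qQ^3$ curves and $N=Q^9$ surfaces. Each surface is a disjoint union of $q$ curves of the
first type, and also of $q$ curves of the second type. Let $\mathcal C(P)$ be the set of
these $2q$ curves.

Take independent standard normal variables $Z_z$ for the points and $W_c$ for the curves.
Define
\[
X_c=\pm\sqrt{\frac{1-\varepsilon}{q}}\sum_{z\in c}Z_z+\sqrt\varepsilon\,W_c,
\qquad
X_P=\frac1{\sqrt{2q}}\sum_{c\in\mathcal C(P)}W_c,
\]
with sign $+$ for the first type and $-$ for the second. These $p=R+N$ variables have unit
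variance. Let $S$ be their correlation matrix.

\paragraph{Properties}
\begin{enumerate}
\item[(P1)] All off-diagonal entries of $S$ are at most $\tau$ in magnitude. Two curves
share at most two points, which gives the bound $2/q\le\tau$. Two surfaces share at most
two curves of each type, since three parallel restrictions determine $P$. This gives
$4/(2q)\le\tau$. A curve and a surface have correlation $0$ or
$\sqrt{\varepsilon/(2q)}=\tau$.
\item[(P2)] For each surface, $\sum_{c\in\mathcal C(P)}X_c=sX_P$, because every $Z_z$ on
the surface occurs once with each sign.
\item[(P3)] The number $N_{cc'}$ of surfaces containing two distinct curves $c,c'$ is
either $0$ or at least $Q^3$, because the curves impose six affine conditions on nine
coefficients. Moreover $\sum_{c\ne c'}N_{cc'}\le4q^2N$.
\end{enumerate}

\subsection{A hub over a Hamming graph}\label{sec:hamming}

\paragraph{Construction}
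Fix $0<\tau\le1/6$ and put $q=\lfloor1/(2\tau)\rfloor\ge3$. The variables are a hub $0$ and
$N=q^d$ leaves indexed by $[q]^d$. With $\operatorname{dist}$ the Hamming distance, let
\[
G_{uv}=\Big(\frac{-1}{q-1}\Big)^{\operatorname{dist}(u,v)},\qquad
\alpha=(q-1)\tau(1+2\tau)\le\tfrac12-2\tau^2 .
\]
Let $S$ have unit diagonal, with $S_{0v}=\tau$ and $S_{uv}=2\tau^2+\alpha G_{uv}$ for
distinct leaves $u,v$.

\paragraph{Properties}
The matrix $G$ is a tensor power of the Gram matrix of a regular simplex, so $G\succeq0$.
With $\xi=(1/\sqrt2,\sqrt2\tau,\dots,\sqrt2\tau)$, the matrix
$S-\xi\xi^\top-(0\oplus\alpha G)$ is diagonal with entries at least $1/2$. Hence
$S\succeq I/2$. Leaves at distance one have $S_{uv}=-\tau$, and leaves at larger distance
have $|S_{uv}|\le2\tau^2+\tau(1+2\tau)/2\le\tau$.

\section{Discussion}\label{sec:discuss}
For small, well-conditioned blocks, exact screening needs neither convexity nor a spectral
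constraint. What the constraint provides is the freedom to let $\beta$ vanish with
$\lambda$ while keeping the usual threshold.

Several gaps remain. We have not optimized the constants or the factor $m^5$, and for the
pure group penalty $\nu=0$ our bounds differ by a further factor of $K$. The results
concern global minimizers and do not exclude other local minima. The lower bounds are
worst-case statements, and the example for Theorem~\ref{thm:star} has very large dimension
and correlations exactly at the threshold. It would be useful to know the smallest
dimension in which screening can fail.

\appendix
\section{Proofs}\label{app:proofs}
Replacing $(S^{(k)},\bO,\lambda,\beta)$ by $(bS^{(k)},\bO/b,\lambda b,\beta/b)$ changes $F$
by a constant and preserves \eqref{eq:screen}. We therefore take $b=1$ when proving
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor}. Sums over pairs are
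over ordered pairs, and
\[
\psi(a)=-a-\log(1-a)\qquad(0\le a<1).
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each block problem has a minimizer, since $S^{(k)}_{AA}\succ0$ and the penalty is continuous
and nonnegative. So it suffices to fix an $\bO$ that is not block diagonal and find a block
diagonal $\bU$ with $F(\bU)<F(\bO)$. Put $\tau=\eta\lambda\le1$. Taking $x$ to be a
coordinate vector in \eqref{eq:screen} gives $|S^{(k)}_{ij}|\le\tau$ for $i\not\sim j$.

\emph{Within blocks.} For distinct $i\sim j$ let $w_{ij}=g_\beta'(f(\bO_{ij}))$, and define
\[
\pi_A(\mathbf V)=\lambda\sum_{i\ne j\in A}w_{ij}f(\mathbf V_{ij}),\qquad
c=\lambda\sum_{i\sim j,\ i\ne j}\big[g_\beta(f(\bO_{ij}))-w_{ij}f(\bO_{ij})\big].
\]
By concavity, the within-block penalty of any $\mathbf V$ is at most
$c+\sum_A\pi_A(\mathbf V_{AA})$, with equality at $\mathbf V=\bO$. Let $\bU_A$ minimize
\[
\sum_k\big[\inner{S^{(k)}_{AA}}{V^{(k)}}-\log\det V^{(k)}\big]+\pi_A(\mathbf V),
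\]
and put $\Gamma_A^{(k)}=(U_A^{(k)})^{-1}$. Since $\pi_A$ is a seminorm, the optimality
condition reads
\begin{equation}\label{eq:kkt}
\sum_k\inner{\Gamma^{(k)}_A-S^{(k)}_{AA}}{V^{(k)}}\le\pi_A(\mathbf V)
\quad\text{for all symmetric }\mathbf V,\quad\text{with equality at }\bU_A .
\end{equation}
The concatenation $\bU$ of the $\bU_A$ therefore satisfies
\begin{equation}\label{eq:FU}
F(\bU)\le c+Kp+\sum_{k,A}\log\det\Gamma^{(k)}_A .
\end{equation}
Multiplying a single $U^{(k)}_A$ by a factor below one does not increase $\pi_A$. Optimality
thus also gives $\inner{S^{(k)}_{AA}}{U^{(k)}_A}\le|A|$. Since $S^{(k)}_{AA}\succeq I$, we
get $\operatorname{tr}U^{(k)}_A\le m$, and so $\Gamma^{(k)}_A\succeq I/m$.

\emph{Between blocks.} For $i\not\sim j$ let
$a_{ij}=\eta f(\bO_{ij})/(\beta+\eta f(\bO_{ij}))$. As $\eta\le1$,
\begin{equation}\label{eq:split}
\lambda g_\beta(f(\bO_{ij}))\ge\lambda g_\beta(\eta f(\bO_{ij}))
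=\tau(1-a_{ij})f(\bO_{ij})+\lambda\beta\psi(a_{ij}).
\end{equation}
Let $a_{AB}=\max_{i\in A,j\in B}a_{ij}$. Apply Lemma~\ref{lem:completion} below to each
$S^{(k)}$ and $(\Gamma_A^{(k)})$, and call the resulting matrices $\Sigma^{(k)}$. The
numbers $\theta_A$ and $t_{AB}$ in the lemma are the same for every $k$. For $i\in A$ and
$j\in B\ne A$, part (i) of the lemma, \eqref{eq:screen} and $\delta\norm{\cdot}_1\le f$ give
\begin{align*}
\sum_k(\Sigma^{(k)}_{ij}-S^{(k)}_{ij})\Omega^{(k)}_{ij}
&\le(1-t_{AB})\tau f(\bO_{ij})+\delta\tau(t_{AB}-a_{AB})\norm{\bO_{ij}}_1\\
&\le\tau(1-a_{ij})f(\bO_{ij}).
\end{align*}
Part (ii), the fact that $\Omega^{(k)}_{AA}\succ0$, and \eqref{eq:kkt} give
\[
\sum_k\inner{\Sigma^{(k)}_{AA}-S^{(k)}_{AA}}{\Omega^{(k)}_{AA}}
\le\theta_A\pi_A(\bO_{AA})\le\pi_A(\bO_{AA}).
\]
Summing these bounds and using \eqref{eq:split},
\[
F(\bO)\ge c+\sum_k\big[\inner{\Sigma^{(k)}}{\Omega^{(k)}}-\log\det\Omega^{(k)}\big]
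+\lambda\beta\sum_{i\not\sim j}\psi(a_{ij}).
\]
The $k$th bracket is at least $p+\log\det\Sigma^{(k)}$. Also
$\sum_{A\ne B}\psi(a_{AB})\le\sum_{i\not\sim j}\psi(a_{ij})$. Part (iii) and \eqref{eq:FU}
now yield
\[
F(\bO)\ge F(\bU)+\lambda\Big(\beta-\frac{224\,m^5K\eta}{\delta}\Big)
\sum_{i\not\sim j}\psi(a_{ij})>F(\bU).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:completion}
Let $\tau,\delta\in(0,1]$. Let $S\succeq0$ be partitioned into blocks of size at most $m$,
with $|S_{ij}|\le\tau$ for $i\not\sim j$. For each block, suppose that $S_{AA}\succeq I/m$,
and let $\Gamma_A\succeq I/m$ be given. For numbers $a_{AB}=a_{BA}\in[0,1)$ indexed by
distinct blocks, define
\begin{gather*}
\Lambda=\frac{112\,m^4\tau}{\delta},\qquad
\theta_A=\exp\Big(-\Lambda\sum_{B\ne A}\psi(a_{AB})\Big),\\
r_A=\sqrt{1-\theta_A},\qquad t_{AB}=\max\{a_{AB},r_Ar_B\}.
\end{gather*}
Then there is a matrix $\Sigma\succ0$ such that
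\begin{enumerate}
\item[(i)] $|\Sigma_{ij}-t_{AB}S_{ij}|\le\delta\tau(t_{AB}-a_{AB})$ for $i\in A$ and
$j\in B\ne A$;
\item[(ii)] $\Sigma_{AA}\preceq(1-\theta_A)S_{AA}+\theta_A\Gamma_A$ for every $A$;
\item[(iii)] $\log\det\Sigma\ge\sum_A\log\det\Gamma_A
-(224\,m^5\tau/\delta)\sum_{A\ne B}\psi(a_{AB})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $\norm{\cdot}$ is the operator norm, so $\norm{S_{AB}}\le m\tau$ for $A\ne B$.
We first build a matrix with the required determinant. We then correct its entries by a
transformation that preserves the determinant.

\emph{Step 1: the determinant.} Define $G$ by
\[
G_{AA}=r_A^2S_{AA}+\theta_A^2\Gamma_A,\qquad G_{AB}=r_Ar_BS_{AB}\quad(A\ne B).
\]
Because $S\succeq0$, we have $G\succeq\bigoplus_A\theta_A^2\Gamma_A$. Thus $G\succ0$ and
\[
\log\det G\ge\sum_A\log\det\Gamma_A+2m\sum_A\log\theta_A ,
\]
which is the bound in (iii). Since $1-\theta+\theta^2\ge3/4$, we also have
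$\norm{G_{AA}^{-1}}\le4m/3$.

\emph{Step 2: the pairs to be corrected.} Order the blocks so that $B<A$ implies
$\theta_B\le\theta_A$, or equivalently $r_B\ge r_A$. Let
\[
\mathcal N(A)=\{B<A:\ a_{AB}>r_Ar_B(1-\theta_A/2)\}.
\]
For $B\in\mathcal N(A)$,
\begin{equation}\label{eq:bad}
r_Ar_B\le2a_{AB}\qquad\text{and}\qquad
1-a_{AB}\le1-(1-\theta_A)(1-\theta_A/2)\le\tfrac32\theta_A .
\end{equation}
We claim that
\begin{equation}\label{eq:energy}
\sum_{B\in\mathcal N(A)}a_{AB}^2\le3r_A^2/\Lambda .
\end{equation}
If $r_A=0$, every $a_{AB}$ vanishes and $\mathcal N(A)$ is empty. Suppose that $r_A>0$.
Comparing power series shows that $\psi(a)\ge\frac{a^2}{2}\int_0^1\frac{dy}{1-ya}$. For
$B\in\mathcal N(A)$ and $y\in[0,1]$, \eqref{eq:bad} gives $1-ya_{AB}\le\frac32(1-yr_A^2)$.
Therefore
\[
\psi(a_{AB})\ge\frac{a_{AB}^2}{3}\int_0^1\frac{dy}{1-yr_A^2}
=\frac{a_{AB}^2\log(1/\theta_A)}{3r_A^2}.
\]
The left sides sum to at most $\log(1/\theta_A)/\Lambda$, which proves \eqref{eq:energy}.

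\emph{Step 3: a triangular correction.} Let $\mathcal H$ be the compact convex set of
$p\times p$ matrices $H$ with
\[
\norm{H_{AB}}\le2m\tau\theta_Aa_{AB}\quad\text{if }B\in\mathcal N(A),\qquad
H_{AB}=0\quad\text{otherwise}.
\]
Write $G=G_{\mathrm d}+G_{\mathrm o}$ for the split into block diagonal and off-diagonal
parts. For $H\in\mathcal H$ put $V=HG_{\mathrm d}^{-1}$ and
\begin{gather*}
\Sigma=(I+V)G(I+V)^\top=G+H+H^\top+E,\\
E=VG_{\mathrm o}+G_{\mathrm o}V^\top+VG_{\mathrm o}V^\top+HG_{\mathrm d}^{-1}H^\top .
\end{gather*}
The matrix $V$ is strictly block lower triangular. So $\Sigma\succ0$ and
$\det\Sigma=\det G$, and (iii) holds for every $H\in\mathcal H$.

To bound $E$, let $\epsilon=16m^2\tau/\Lambda=\delta/(7m^2)$. By \eqref{eq:bad} and
\eqref{eq:energy}, $\sum_{D\in\mathcal N(A)}a_{AD}r_D\le6r_A/\Lambda$. This and
\eqref{eq:energy} give
\[
u_A:=\frac{4m}3\sum_D\norm{H_{AD}}\,r_D\le\epsilon\theta_Ar_A,\qquad
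v_A^2:=\frac{4m}3\sum_D\norm{H_{AD}}^2\le\epsilon m\tau\theta_A^2r_A^2 .
\]
Every block of $G_{\mathrm o}$ satisfies $\norm{(G_{\mathrm o})_{AB}}\le m\tau r_Ar_B$. Use
this on the first three terms of $E$ and the Cauchy--Schwarz inequality on the last. For
$B\le A$, including $B=A$, we obtain
\begin{align}
\norm{E_{AB}}&\le m\tau(u_Ar_B+r_Au_B+u_Au_B)+v_Av_B\notag\\
&\le(3\epsilon+\epsilon^2)\,m\tau\theta_Ar_Ar_B
\le\frac{\delta\tau}{2m}\,\theta_Ar_Ar_B .\label{eq:error}
\end{align}

\emph{Step 4: a fixed point.} Map $H\in\mathcal H$ to the matrix $H'$ with
\[
H'_{AB}=(t_{AB}-r_Ar_B)S_{AB}-E_{AB}\quad\text{if }B\in\mathcal N(A),\qquad
H'_{AB}=0\quad\text{otherwise}.
\]
For $B<A$ we have $0\le t_{AB}-r_Ar_B\le a_{AB}(1-r_Ar_B)\le a_{AB}\theta_A$. Together with
\eqref{eq:bad} and \eqref{eq:error}, this gives
$\norm{H'_{AB}}\le m\tau\theta_Aa_{AB}+\tau\theta_Aa_{AB}$, so $H'\in\mathcal H$. The map
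is continuous, and Brouwer's theorem provides a fixed point. Take $\Sigma$ at this fixed
point.

Let $B<A$. If $B\in\mathcal N(A)$, then $\Sigma_{AB}=t_{AB}S_{AB}$ and (i) holds. Otherwise
$t_{AB}=r_Ar_B$ and $\Sigma_{AB}-t_{AB}S_{AB}=E_{AB}$, while
$t_{AB}-a_{AB}\ge\theta_Ar_Ar_B/2$. So (i) follows from \eqref{eq:error}. Finally,
\eqref{eq:error} and $\Gamma_A\succeq I/m$ give $E_{AA}\preceq\theta_Ar_A^2\Gamma_A$. Hence
\[
\Sigma_{AA}=G_{AA}+E_{AA}\preceq r_A^2S_{AA}+(\theta_A^2+\theta_Ar_A^2)\Gamma_A
=(1-\theta_A)S_{AA}+\theta_A\Gamma_A ,
\]
which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tau=\eta\delta\lambda\le1/5$, so that $\lambda\beta/K\le\tau/9$. Let every $S^{(k)}$
be the matrix $S$ of Section~\ref{sec:surfaces}, with a prime $Q\in[q,2q]$. Then
$p=O(\tau^{-9})$. By (P1) and $f\ge\delta\norm{\cdot}_1$, the singletons pass the screen at
level $\eta$. With $e_i$ denoting the coordinate vectors, let
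\[
\Psi=\sum_Pz_Pz_P^\top,\qquad z_P=se_P-\sum_{c\in\mathcal C(P)}e_c .
\]
This matrix has rank $N$, and $\inner S\Psi=0$ by (P2). The number $M$ of its nonzero
off-diagonal entries satisfies
\[
\frac MN\le4q+\frac{R^2}N\le4q+\frac4q<\frac8\tau+4.4<\frac9\tau .
\]
For $\rho$ as in \eqref{eq:copies}, as $t\to\infty$,
\[
F_\rho(I+t\Psi)=\Big(\frac{\lambda\beta}{K}M-N\Big)\log t+O(1)\longrightarrow-\infty .
\]

Now fix $t$ with $F_\rho(I+t\Psi)<F_\rho(I)$. This inequality persists when $S$ is replaced
by $(1-\zeta)S+\zeta I$ for small $\zeta>0$. The new data are positive definite, so $F$ has
a minimizer. They still have unit diagonal and pass the screen. Their best diagonal point,
$(I,\dots,I)$, is not optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Given Theorems~\ref{thm:upper} and~\ref{thm:lower}, it remains to see that no $\eta>1$ is
safe. Take $p=2$ and a common correlation matrix with
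$\delta\lambda<S_{12}<\min\{1,\eta\delta\lambda\}$. By \eqref{eq:copies}, moving
$\Omega_{12}$ from $0$ to a small negative value lowers $F$ below $F(I,\dots,I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
Theorem~\ref{thm:upper} with $K=m=b=\eta=1$, $\lambda=\tau$ and $\beta=225$ shows that
$\tau g_{225}$ is $\tau$-safe. Increasing the penalty leaves $F_\rho(I)$ unchanged, which
proves (a).

For (b), note that the inequality $F_\rho(\Omega)\ge F_\rho(I)$ extends to singular
correlation matrices by continuity in $S$. Take $S$ from Section~\ref{sec:surfaces}, fix
$x>0$, and put $\omega=1+sx$ and
\[
\Omega=\sum_ce_ce_c^\top+\frac1\omega\sum_Py_Py_P^\top,\qquad
y_P=\omega e_P-x\sum_{c\in\mathcal C(P)}e_c .
\]
The block of $\Omega$ indexed by surfaces is $\omega I$, and its Schur complement is $I$.
Thus $\Omega\succ0$ and $\det\Omega=\omega^N$. By (P2), $y_P^\top Sy_P=(\omega-sx)^2=1$, so
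$\inner S\Omega=R+N/\omega$. There are $4qN$ nonzero entries between curves and surfaces,
all equal to $-x$, and $\Omega_{cc'}=N_{cc'}x^2/\omega$ for $c\ne c'$. Consequently
\[
0\le\frac{F_\rho(\Omega)-F_\rho(I)}N
=\frac1\omega-1-\log\omega+4q\rho(x)+\frac1N\sum_{c\ne c'}\rho(N_{cc'}x^2/\omega).
\]
By (P3), the last term is at most
\[
\frac{4q^2x^2}{\omega}\,\sup_{t\ge Q^3x^2/\omega}\frac{\rho(t)}t .
\]
By sublinearity this tends to zero as $Q\to\infty$ with $q$ and $x$ fixed. Using
$y\ge\log(1+y)$, we conclude that
\[
4q\rho(x)\ge\log(1+sx)+\frac{sx}{1+sx}\ge\log(1+2sx).
\]
Since $4q=2s/\tau$, this says that $\rho(x)\ge\tau g_{1/(2s)}(x)$. Finally, $2s<9$ and
$g_\beta(x)$ increases with $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Take $S$ from Section~\ref{sec:hamming} with $\tau=\delta\lambda$. Then $S\succeq I/2$, and
the singletons pass the screen at level $1$. By \eqref{eq:copies}, it suffices to find
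$\Omega$ with $F_\rho(\Omega)<F_\rho(I)$, where $\rho=\tau g_{\beta'}$ and
$\beta'=\beta/(\delta K)<1/4$.

Let $\mathsf A$ be the adjacency matrix of the leaves at Hamming distance one. It has row
sums $d(q-1)$, and $\mathsf A\succeq-dI$ because it is a sum of $d$ adjacency matrices of
disjoint unions of cliques. Let the leaf block of $\Omega$ be $I+\mathsf A/(2d)$, and for
$x>0$ set
\[
\Omega_{0v}=-x,\qquad \Omega_{00}=1+\frac{2Nx^2}{q+1}\le1+4\tau Nx^2 .
\]
The leaf block has eigenvector $\mathbf 1$ with eigenvalue $(q+1)/2$, so its Schur
complement is $1$ and $\Omega\succ0$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$, and
$\operatorname{tr}\mathsf A=0$,
\[
-\log\det\Omega\le\frac{\operatorname{tr}\mathsf A^2}{4d^2}=\frac{N(q-1)}{4d}.
\]
For adjacent leaves, $S_{uv}\Omega_{uv}+\rho(\Omega_{uv})\le0$, because $S_{uv}=-\tau$ and
$\rho(y)\le\tau y$. Therefore
\[
\frac{F_\rho(\Omega)-F_\rho(I)}N\le4\tau x^2-2\tau\big(x-g_{\beta'}(x)\big)+\frac{q-1}{4d}.
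\]
Now $2(x-g_{\beta'}(x))=x^2/\beta'+O(x^3)$ and $1/\beta'>4$. So the first two terms have a
negative sum for some small $x$. With this $x$ fixed, the whole expression is negative for
all large $d$.
\end{proof}

\end{document}
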